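# The adaptive independent chain with normal proposals and rapidly growing sequence lengths converges for every target density

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive independent chain (AIC) is a Metropolis-Hastings algorithm whose independent proposal distribution is refitted after each sequence of iterations. We study normal proposals fitted to the mean and covariance of the last sequence. The sequence lengths are fixed in advance and grow somewhat faster than geometrically, for instance like $2^{m^{1+\eta}}$ with any $\eta>0$. The refit is skipped when a sequence has too few distinct states, or is almost filled by a few of them. We prove that this algorithm converges in total variation, and obeys the weak law of large numbers for bounded functions, for every target density on $\mathbb R^d$. No smoothness, positivity, tail or moment condition is needed. The parameters are unconstrained, and the proposal has no fixed component. If the target has finite second moments, the parameters converge in probability to its mean and covariance. A further integrability condition gives almost sure convergence. The proof shows that refitting retains the part of the target which the chain has already found.

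**Key words:** adaptive Markov chain Monte Carlo, coupling, independent chain, moment matching, sample compression, stability, unbounded weights.

## 1 Introduction

Let $\Pi$ be a distribution on $\mathbb R^d$ with density $\pi$. A Metropolis-Hastings independent chain with a fixed normal proposal density $p$ converges to $\Pi$, whatever $\pi$ may be (Tierney, 1994). Its efficiency depends heavily on $p$, so it is natural to refit $p$ to the output from time to time. This is the adaptive independent chain (AIC) of Gåsemyr (2003). Once the proposal is refitted, the unconditional guarantee no longer applies. A poor proposal produces an unrepresentative sample, and a fit to that sample may be poorer still.

Gåsemyr proves convergence when the weights $\pi/p$ are bounded uniformly over the proposals. He also observes that the algorithm works in examples where this fails. For unbounded weights, his appendix B shows that suitable sequence lengths exist. These lengths depend on the target and on the history, and the proof does not identify them. His Remarks 1 and 4 raise the two questions that we take up. Can convergence be derived from what the adaptation achieves, without a uniform bound? Can the sequence lengths be made explicit?

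Later convergence theorems restrict either the adaptation or the target. Andrieu and Moulines (2006) and Giordani and Kohn (2010) mix the independent proposal with a fixed heavy-tailed density, and Holden, Hauge and Holden (2009) assume a strong Doeblin condition. The general theorem of Roberts and Rosenthal (2007) assumes containment, which Chotard (2026) derives from continuity together with tightness of the states and parameters. Chimisov, Łatuszyński and Roberts (2018) adapt at increasingly rare times, as we do, under simultaneous drift and minorization conditions. Hofstadler and Rudolf (2026) do so under simultaneous Wasserstein contraction. Closest to our purpose are Saksman and Vihola (2010) and Vihola (2011a, 2011b), who remove constraints on the parameters of adaptive random walk algorithms. Their ergodic theorems require regular targets with compact support or very light tails.

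We answer both questions for normal proposals. For an explicit schedule, and with a check that the fit does not rest on too few states, the AIC converges for every target density. The target may be Cauchy, so that all the weight functions are unbounded and the moments being estimated do not exist. It may have poles, or a nowhere dense support. We know of no earlier theorem that validates unconstrained adaptation by sample moments for arbitrary targets.

The proof compares the chain with densities proportional to $\min(\pi,cp)$, which are familiar from the rejection sampling chains of Tierney (1994) and the rejection control of Liu, Chen and Wong (1998). For recent work on fixed proposals with unbounded weights, see Daeijavad and Asoodeh (2026) and Shin, Pang and Jun (2026). We also use Gåsemyr's forward coupling, the sample compression argument of Littlestone and Warmuth (1986), and a Vapnik-Chervonenkis inequality.

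Section 2 defines the algorithm and states the main theorem. Section 3 studies the ellipsoids fitted to a single sequence, without assuming that the chain has converged. Section 4 uses these results to construct a supermartingale which keeps the proposals from degenerating. Section 5 completes the proof and indicates what remains open. Some crude bounds are proved in appendix A.

## 2 Definition and main result

Let $\pi$ be any finite-valued Borel probability density on $\mathbb R^d$. Choose deterministic sequence lengths $K_1,K_2,\dots$ such that, for some $\varepsilon\in(0,1]$,

$$m^{\varepsilon}\le \log (K_{m+1}/K_m)\le m^{1/\varepsilon}\qquad\text{for all large } m. \tag{1}$$

For any $\eta>0$, the lengths $K_m=\lceil 2^{m^{1+\eta}}\rceil$ qualify. Fix also $\gamma\in(0,1)$, which may be arbitrarily small, and an integer $n\ge d+20/\varepsilon$. Put $L_0=0$ and $L_m=K_1+\dots+K_m$.

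Start from any $X^0$ with $\pi(X^0)>0$ and any $\phi_0=(\mu_0,\Sigma_0)$ with $\Sigma_0$ positive definite. Let $p_m$ be the normal density with mean and covariance $\phi_m=(\mu_m,\Sigma_m)$, and put $w_m=\pi/p_m$. The $m$-th *sequence* consists of the iterations $L_{m-1}<t\le L_m$. At each of these, draw $Y^t$ from $p_{m-1}$ and $U^t$ uniformly from $(0,1)$, independently. Put $X^t=Y^t$ if $U^t\le w_{m-1}(Y^t)/w_{m-1}(X^{t-1})$, and $X^t=X^{t-1}$ otherwise.

A *run* is a maximal set of consecutive iterations of the sequence at which the state is the same. Call the $m$-th sequence *admissible* if, after its $n$ longest runs are deleted, at least $m$ runs and at least $\gamma K_m$ iterations remain. If it is admissible, let $\phi_m$ be the sample mean and covariance, with divisor $K_m$, of all its $K_m$ states. Otherwise put $\phi_m=\phi_{m-1}$.

An admissible sequence contains more than $d$ accepted proposals, so its covariance is nonsingular almost surely. The test uses only run lengths. In particular, the algorithm is affinely equivariant and needs $\pi$ only up to a constant.

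**Theorem 1** *Assume (1), and choose $\gamma$ and $n$ as above. For every target density $\pi$ and every such starting point, the following hold.*

*(i) The distribution of $X^t$ converges to $\Pi$ in total variation, and the probability that the $m$-th sequence is admissible tends to 1.*

*(ii) For every bounded measurable $h$, $t^{-1}\sum_{s=1}^t h(X^s)\to \int h\,d\Pi$ in probability.*

*(iii) If $\Pi$ has finite second moments, then $\phi_m$ converges in probability to the mean and covariance $\phi_*$ of $\Pi$.*

*(iv) If $\int(1+|x|^2)(|x|^2+\log^+\pi(x))\,\pi(x)\,dx<\infty$, then the convergence in (ii) and (iii) is almost sure.*

Part (iv) covers every bounded density with finite fourth moments. The proof of the theorem is completed in section 5.

**Remark 1** Long sequences do not by themselves give convergence. Suppose that the proposal in sequence $m$ were centred at $X^{L_{m-1}}$ with covariance $m^{-4}(\log K_m)^{-1}I$. All its draws would eventually lie within $O(m^{-2})$ of the centre, and the chain would converge to a point. A proof must therefore use the way in which the proposal is fitted.

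We shall write

$$D_m(x)=(x-\mu_m)^T\Sigma_m^{-1}(x-\mu_m),\qquad E_m(r)=\{x:D_m(x)\le r\},\qquad v_m=(\det\Sigma_m)^{1/2}.$$

Thus $p_m=\omega_d v_m^{-1}e^{-D_m/2}$ for a constant $\omega_d<1$. Put $\ell=\ell_m=(\log m)^2$ and $\tau=\varepsilon/16$. By (1), for all large $j<m$,

$$\log(K_m/K_j)\ge (m-j)m^\varepsilon/2,\qquad m^{1+\varepsilon}/4\le\log K_m\le m^{2/\varepsilon}. \tag{2}$$

The letter $C$ denotes constants depending only on $d,\varepsilon,\gamma,n$. We use the same symbol for a density and its measure.

## 3 The ellipsoids fitted to one sequence

In this section $K=K_m$, the normal proposal $p$ is fixed, and $w=\pi/p$. Time is counted from the start of the sequence, and the chain is continued beyond $K$ when convenient. The results hold for all large $m$, uniformly in $\pi$, $p$ and the initial state.

Define the *score* $S^t=w(Y^t)/U^t$. The scores are independent and identically distributed, and $Y^t$ is accepted exactly when $S^t\ge w(X^{t-1})$. For $c>0$, call a proposal *$c$-high* if its score is at least $c$. A state of weight at least $c$ can be entered or left only through a $c$-high proposal. Put

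$$Z(c)=\int\min(\pi,cp),\qquad \alpha(c)=\Pr(S^t\ge c)=Z(c)/c,\qquad \nu_c=\min(\pi,cp)/Z(c).$$

Then $\nu_c$ is the density of a proposal given that it is $c$-high. The function $Z$ is nondecreasing, and $\Pi(w\le c)\le Z(c)\le1$. The function $\alpha$ is continuous and decreases from $\Pr(S^t>0)$ to 0. One may regard $Z(c)$ as the target mass that can be found with about $1/\alpha(c)$ proposals.

Let $T_i$ be the time of the $i$-th acceptance. Given the successive accepted states, $T_i$ is a sum of $i$ independent geometric variables. If the sum is $t$, one of them is at least $t/i$. A geometric variable takes the value $k$ with probability at most $1/k$. Conditioning on the other summands therefore gives

$$\Pr(T_i=t)\le i^2/t. \tag{3}$$

**Lemma 1** *(i) If $\alpha(c)<1$, the transition kernel of the chain, conditioned on the score being less than $c$, preserves $\nu_c$.*

*(ii) For $0=t_0<t_1<\dots<t_j$ and measurable $\mathcal B\subseteq(\mathbb R^d)^j$,*

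$$\Pr\big((X^{t_1},\dots,X^{t_j})\in\mathcal B,\ \text{a $c$-high proposal is accepted in each }(t_{i-1},t_i]\big)\le (t_j\alpha(c))^j\,\nu_c^{\otimes j}(\mathcal B).$$

**Proof:** Let $Q$ be the kernel which follows the Metropolis-Hastings rule but rejects all $c$-high proposals. Its moves from $x$ have density

$$\pi(y)\Big(\frac1{\max(w(x),w(y))}-\frac1c\Big)^+.$$

This vanishes unless both weights are less than $c$, and on that set $\nu_c$ is proportional to $\pi$. Hence $Q$ is reversible with respect to $\nu_c$. The kernel in (i) is $(Q-\alpha(c)I)/(1-\alpha(c))$, which proves (i).

For (ii), take $j=1$. If the last accepted $c$-high proposal up to time $t_1$ occurs at $s$, then $X^{t_1}$ is obtained from $Y^s$ by the rule defining $Q$. The probability is thus at most

$$\sum_{s=1}^{t_1}\alpha(c)\,\nu_cQ^{t_1-s}(\mathcal B)=t_1\alpha(c)\nu_c(\mathcal B).$$

This holds for every initial state, so the Markov property gives the general case. ∎

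Let $\hat D_J$ and $\hat E_J(r)$ be defined like $D_m$ and $E_m(r)$, using the sample mean and covariance of $X^1,\dots,X^J$. They are used only when this covariance is nonsingular. With $\tilde x=(1,x^T)^T$ and $G_J=\sum_{t\le J}\tilde X^t(\tilde X^t)^T$, we have

$$\sum_{t=1}^J\hat D_J(X^t)=dJ,\qquad 1+\hat D_J(x)=J\,\tilde x^TG_J^{-1}\tilde x. \tag{4}$$

We first show that an admissible sequence captures a fair share of the mass within its reach.

**Lemma 2** *Suppose that $\alpha(c)=\ell/K$, or else that $\alpha(c)\le\ell/K$ and $K\Pr(0<S^1<c)\le m^{-2}$. There is a constant $r_0=r_0(d,\gamma,n)$ such that*

$$\Pr\big(\text{the sequence is admissible and }\nu_c(\hat E_K(r_0))<m^{-\tau}\big)\le Cm^{-9/8}.$$

**Proof:** Put $\lambda=\lfloor\gamma K/(3n)\rfloor$. Under the first hypothesis, every $\lambda$ consecutive iterations in $[1,K]$ contain a $c$-high proposal, except with probability $Ce^{-\ell/C}\le m^{-2}$. This follows by dividing $[1,K]$ into intervals of length $\lfloor\lambda/2\rfloor$. Under the second hypothesis, no score lies in $(0,c)$, except with probability $m^{-2}$. Discard the exceptional event.

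In either case, an interval of at least $\lambda$ iterations in which no $c$-high proposal is accepted lies within one run. In the second case this is immediate. In the first, the interval contains a rejected $c$-high proposal. The state at that time has weight greater than $c$, so it is neither entered nor left during the interval.

Let $s_1$ be the first time at which a $c$-high proposal is accepted, and let $s_{i+1}$ be the first such time not before $s_i+\lambda$. Suppose that $s_n+\lambda-1>K$. Then $[1,K]$ is covered by the $n$ stretches $[s_i,s_i+\lambda)$ and the $n$ gaps preceding them. Within $[1,K]$, each gap is shorter than $\lambda$ or lies in one run. So $n$ runs cover all but at most $2n\lambda<\gamma K$ iterations, and the sequence is not admissible. An admissible sequence therefore contains all $n$ stretches.

By (4), each stretch has at least $\lambda/2$ times with $\hat D_K(X^t)\le 2dK/\lambda$. Choosing one such time in each stretch gives at least $(\lambda/2)^n$ tuples of times.

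For points $x_1,\dots,x_n$ and an index set $I$ of size $d+1$, put

$$\Delta(x_I)=\Big\{\sum_{i\in I}\beta_ix_i:\ \sum_{i\in I}\beta_i=1,\ |\beta_i|\le1\Big\}.$$

For some $I$, all $n$ points lie in $\Delta(x_I)$. Indeed, take the vertices of a simplex of maximal volume in their affine hull, apply Cramer's rule, and add further indices if necessary. Let $\mathcal B$ be the set of $n$-tuples for which some such $I$ satisfies $\nu_c(\Delta(x_I))<m^{-\tau}$. Conditioning on $x_I$ gives

$$\nu_c^{\otimes n}(\mathcal B)\le\binom n{d+1}m^{-\tau(n-d-1)}\le Cm^{-19/16}.$$

Choose $r_0\ge 2d(d+1)^2K/\lambda$. For the tuples selected above, the triangle inequality gives $\Delta(x_I)\subseteq\hat E_K(r_0)$. If $\nu_c(\hat E_K(r_0))<m^{-\tau}$, all these tuples of states lie in $\mathcal B$. By Lemma 1(ii) and Markov's inequality, this has probability at most

$$(\lambda/2)^{-n}K^n\ell^n\,\nu_c^{\otimes n}(\mathcal B)\le Cm^{-9/8}.\qquad∎$$

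A loss by the factor $m^{-\tau}$ at every refit would be fatal. The next lemma shows that very little of the easily found mass is lost, unless much more mass is within reach.

**Lemma 3** *Let $3\le r\le m^2$ and $\kappa=\lfloor K/(r\ell)\rfloor$. Suppose that $\alpha(a)=1/\kappa$ and $\alpha(c)=\ell/K$, and put $B=\{w\le a\}$. Assume that $Z(c)\le\Lambda\Pi(B)$, where $1\le\Lambda\le m^{1/2}$, and put $i_0=\lceil7\Lambda\ell\rceil$. Then, for integers $J\in[K/2,K]$,*

$$\mathbb E\big[\nu_a(\hat E_J(r)^c);\ T_{i_0}\le J\big]\le C\Lambda^4\ell^5/r .$$

Note that $a<c$. Also $d<i_0\le m$ for large $m$, so admissibility implies $T_{i_0}\le K$.

**Proof:** *Entering $B$.* Let $T\ge0$ be the first time in $B$. Except with probability $2^{-6\ell}$, there are at most $6\ell$ proposals in $[1,K]$ that are $c$-high. If moreover $T_{i_0}\le J$ and $T>T_{i_0}$, the chain makes at least $\Lambda\ell$ moves from states with weights in $(a,c)$ before it enters $B$. A move from weight $u\in(a,c)$ has distribution $\nu_u$, and $\nu_u(B)=\Pi(B)/Z(u)\ge1/\Lambda$. Hence

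$$\Pr(T_{i_0}\le J,\ T>T_{i_0})\le 2^{-6\ell}+e^{-\ell}\le m^{-2}. \tag{5}$$

By (3), we also have $\Pr(T=t,\ T\le T_{i_0})\le i_0^3/t$ for $t\ge1$.

*Independent paths.* Call $t$ an *attempt* if $X^{t-1}\in B$ and $S^t\ge a$. The proposal is then accepted. Call the attempt *successful* if the next $\kappa-1$ scores are less than $a$. This has probability at least $1/e$.

The $a$-high times cut the input $(Y^t,U^t)$ into independent, identically distributed pieces. Whether a piece starts with an attempt is determined by what precedes it. Consequently the paths $(X^t,\dots,X^{t+\kappa-1})$ at the successful attempts are independent and identically distributed. They are disjoint in time, and by Lemma 1(i) each coordinate has distribution $\nu_a$.

*The time needed for $q$ paths.* Let $1\le q\le r$ be an integer, and let the stopping time $\zeta$ be the end of the $q$-th path. Let $V$ be the number of $t\in[T,\zeta)$ with $w(X^t)<c$. For the moment we condition on the history up to $T$.

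Each visit to $B$ is followed by an attempt with probability $1/\kappa$. Hence the expected number of visits to $B$ in $[T,\zeta)$ is at most $eq\kappa$. From a state in $B$, every proposal outside $B$ is accepted. So the law of the excursion before the next visit to $B$ does not depend on the starting state. By Kac's formula, a visit and its excursion contain on average at most $\Pi(w<c)/\Pi(B)\le\Lambda$ times with $w<c$. It follows that $\mathbb EV\le e\Lambda q\kappa$.

Until the first $c$-high proposal after $T$, all states have weight less than $c$. The probability of such a proposal in $(T,\zeta]$ is thus at most $\alpha(c)\mathbb EV$. In its absence, $V=\zeta-T$. On $\{T\le J\}$, the conditional probability of $\zeta>J$ is therefore at most

$$\frac{e\Lambda q\kappa\ell}{K}+\min\Big(1,\frac{e\Lambda q\kappa}{J-T+1}\Big).$$

Now average over $T$ on the event $T\le\min(T_{i_0},J)$. For $T\le J/2$ the second term is at most $C\Lambda q\kappa/K$. Each value of $T$ in $(J/2,J]$ has probability at most $4i_0^3/K$. The sum of the second term over these values is at most $C\Lambda q\kappa\ell$, since $\log(K/\kappa)\le C\ell$. Together with (5), this gives

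$$\Pr(T_{i_0}\le J<\zeta)\le m^{-2}+C\Lambda^4\ell^4q\kappa/K\le C\Lambda^4\ell^3q/r. \tag{6}$$

*Uniformity over ellipsoids.* We use the relative Vapnik-Chervonenkis inequality in the following form (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1, combined with Sauer's lemma). Let $\hat\nu$ be the empirical distribution of $q$ independent draws from $\nu$. For a class of sets of VC dimension $V_0$, with probability at least $1-\delta$, every set $A$ in the class satisfies

$$\nu(A)\le2\hat\nu(A)+4\{V_0\log(2q+1)+\log(4/\delta)\}/q .$$

The complements of ellipsoids have VC dimension bounded in terms of $d$. Apply the inequality, with $\delta=m^{-2}$, to each of the $\kappa$ coordinates of the first $q$ paths. By Markov's inequality, it holds for at least half of the coordinates, except with probability $2m^{-2}$.

If $\zeta\le J$, then by (4) at most $dJ/r$ points of these paths lie outside $\hat E_J(r)$. Among the coordinates for which the inequality holds, one therefore has at most $2dJ/(r\kappa)\le4d\ell$ such points. For this coordinate the inequality gives $\nu_a(\hat E_J(r)^c)\le C\ell/q$. With (6), we obtain

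$$\Pr\big(T_{i_0}\le J,\ \nu_a(\hat E_J(r)^c)>C\ell/q\big)\le C\Lambda^4\ell^3q/r .$$

Integrating this tail bound, using $q=1,2,4,\dots\le r$, proves the lemma. ∎

The last state of a sequence is inherited by the next one. We shall need to know that it is seldom an outlier for the new proposal.

**Lemma 4** *If $\Pi(w\le K^{1/2})\ge1/2$ and $3\le r\le m^2$, then*

$$\Pr\big(\text{the sequence is admissible and }\hat D_K(X^K)>3r\big)\le C\ell^6/r .$$

**Proof:** Since $\alpha(K^{1/2})\ge1/(2K^{1/2})>1/\kappa$, the levels $a$ and $c$ of Lemma 3 exist and exceed $K^{1/2}$. That lemma applies with $\Lambda=2$ and $J=K-\lceil K/r\rceil$. By (3), $\Pr(J<T_{i_0}\le K)\le C\ell^2/r$. We may therefore assume that $T_{i_0}\le J$.

If there is no move in $(J,K]$, then $X^K$ occurs at least $K/r$ times, and the second identity in (4) gives $\hat D_K(X^K)\le r$. Except with probability $e^{-\ell}$, there is an $a$-high proposal in $(J,K]$. If there is also a move, some $a$-high proposal in $(J,K]$ is accepted, as in the proof of Lemma 2.

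Finally, $G_K\ge G_J$, so (4) gives $\hat E_J(r)\subseteq\hat E_K(3r)$. By Lemma 1(ii), applied from time $J$, the remaining probability is at most

$$\frac{K-J}{\kappa}\,\mathbb E\big[\nu_a(\hat E_J(r)^c);\ T_{i_0}\le J\big]\le C\ell^6/r.\qquad∎$$

## 4 Stability of the proposal distributions

We return to the adaptive chain. The following bounds are proved in appendix A.

**Lemma 5** *There is a constant $C_1$ such that almost surely, for all large $m$,*

*(i) all scores in sequence $m$ are at most $m^2K_m$;*

*(ii) $v_m\le m^{C_1}v_{m-1}$;*

*(iii) $|\mu_m|$, $\|\Sigma_m\|$ and all $|X^t|$ with $t\le L_m$ are at most $\exp(C_1m\log m)$.*

These bounds still allow the proposal to collapse or drift away. The main step is to show that it cannot do so quickly enough to lose the target.

**Theorem 2** *Under the assumptions of Theorem 1, there is almost surely a finite $A$ such that, for all $m\ge1$ and $x\in\mathbb R^d$,*

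$$\|\Sigma_m^{-1}\|\le Am^{1+\varepsilon/2},\qquad p_m(x)\ge\exp\{-Am^{1+\varepsilon/2}(1+|x|^2)\}.$$

**Proof:** Put $b=\varepsilon/2=8\tau$. We first prove that

$$\liminf_{m\to\infty}\Pi\big(E_m(m^{1+b})\big)>0\qquad\text{almost surely.} \tag{7}$$

*Regular sequences.* For sequence $m$, define $\alpha$, $Z$ and $\nu$ in terms of $p_{m-1}$. If $\Pr(S>0)>\ell/K_m$, choose $c_m$ with $\alpha(c_m)=\ell/K_m$. Otherwise choose $c_m$ so small that the second hypothesis of Lemma 2 holds and $\alpha(c_m)\ge\Pr(S>0)/2$. Call the sequence *regular* if it is not admissible, or if

$$v_m\le m^{C_1}v_{m-1},\qquad \alpha(c_m)\ge\frac1{m^2K_m},\qquad \nu_{c_m}(E_m(r_0))\ge m^{-\tau}. \tag{8}$$

When the middle inequality fails, the conditional probability of any move is at most $2m^{-2}$. By Lemmas 2 and 5 and the Borel-Cantelli lemma, almost surely all but finitely many sequences are regular.

*The retained mass.* Fix a large $m_0$. Starting with the first admissible sequence of index at least $m_0$, we construct after each sequence $m$ a function $\rho_m$ and an age $k_m\in[1,m]$. We stop at the first irregular sequence of index at least $m_0$. The construction will maintain $0\le\rho_m\le\pi$, $z_m=\int\rho_m>0$, and

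$$\rho_m=0\ \text{ outside }E_m(k_mm^b),\qquad \rho_m\le z_m\,K_{m+1-k_m}\,e^{k_mm^b}/v_m. \tag{9}$$

There are two operations. A *renewal*, available after an admissible sequence, sets

$$\rho_m=\min(\pi,c_mp_{m-1})\,1_{E_m(r_0)},\qquad k_m=1.$$

By (8), it gives $z_m\ge m^{-\tau}Z(c_m)$ and $\rho_m\le c_m/v_{m-1}\le z_mK_m\,m^{\tau+2+C_1}/v_m$. So (9) holds. The first operation is a renewal.

A *restriction* sets

$$k_m=k_{m-1}+1,\qquad \rho_m=\rho_{m-1}1_{E_m(k_mm^b)}.$$

If $z_m\ge z_{m-1}/2$, it preserves (9), since $2m^{C_1}\le e^{m^b}$. After a sequence that is not admissible we always use a restriction, which then removes nothing.

To choose between the operations after an admissible sequence, condition on the history up to $L_{m-1}$. Write $\rho=\rho_{m-1}$, $z=z_{m-1}$, $k=k_{m-1}+1$ and $r=km^b$. By (9) and (2),

$$\rho\le z\kappa_0p_{m-1},\qquad\text{where }\ \kappa_0=K_{m+1-k}\,e^{2(k-1)m^b}\le K_me^{-m^\varepsilon/3}.$$

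Let $\kappa=\lfloor K_m/(r\ell)\rfloor$. We have $3\le r\le m^2$, so $\kappa\ge2\kappa_0$. Since $\alpha(z\kappa_0)\ge1/\kappa_0$, the levels $a$ and $c=c_m$ of Lemma 3 exist and exceed $z\kappa_0$. Moreover $\rho(w_{m-1}>a)\le z\kappa_0\alpha(a)\le z/2$. Thus

$$\rho\le Z(a)\nu_a,\qquad Z(c_m)\ge z,\qquad \Pi(w_{m-1}\le a)\ge z/2. \tag{10}$$

There are two cases, and which of them applies is known at time $L_{m-1}$.

*Case 1: $Z(c_m)>2m^\tau z$.* After an admissible sequence we renew. This gives $z_m\ge2z$.

*Case 2: $Z(c_m)\le2m^\tau z$.* Let $\xi=\rho(E_m(r)^c)/z$ if the sequence is admissible, and $\xi=0$ otherwise. We restrict if $\xi\le1/2$ and renew if $\xi>1/2$. By (10), Lemma 3 applies with $\Lambda=4m^\tau$, and $\xi\le2m^\tau\nu_a(E_m(r)^c)$. Hence

$$4m^\tau\,\mathbb E\xi\le\frac{Cm^{6\tau}\ell^5}{km^{8\tau}}\le\frac1{km^\tau}. \tag{11}$$

*The supermartingale.* Define

$$F(m,k)=\prod_{i=1}^\infty\Big(1+\frac1{(k+i)(m+i)^\tau}\Big),\qquad W_m=\frac{F(m,k_m)}{z_m},$$

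and put $W_m=0$ once the construction has stopped. For large $m$ we have $1\le F(m,k)\le2$ for all $k\ge1$. Also,

$$F(m-1,k-1)=\Big(1+\frac1{km^\tau}\Big)F(m,k).$$

In Case 1, $W_m\le W_{m-1}$ whether or not the sequence is admissible. In Case 2, a restriction gives $W_m\le F(m,k)(1+2\xi)/z$. A renewal gives $z_m\ge m^{-\tau}z$ by (10), and hence $W_m\le2m^\tau/z\le4m^\tau\xi/z$. In either event,

$$W_m\le F(m,k)(1+4m^\tau\xi)/z .$$

By (11), the conditional expectation of $W_m$ is at most $W_{m-1}$.

Thus, from its starting time, $W_m$ is a nonnegative supermartingale with a finite initial value, and it is almost surely bounded. If the construction starts and never stops, it follows that $\inf z_m>0$, and (9) gives (7). If it never starts, $\phi_m$ is eventually constant and (7) is trivial. Since $m_0$ was arbitrary, (7) holds almost surely.

*From mass to geometry.* By (7), there is a random ball about the origin whose intersections with the sets $E_m(m^{1+b})$ have $\Pi$-measure bounded below for large $m$. Since $\Pi$ is absolutely continuous, their volumes are bounded below. These intersections are convex subsets of a fixed ball. Each therefore contains a ball of a fixed radius $s>0$, with centre $x_m$ in a bounded set.

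It follows that $\|\Sigma_m^{-1}\|\le m^{1+b}/s^2$ and $D_m(x_m)\le m^{1+b}$. By the triangle inequality, $D_m(x)$ is at most a random constant times $m^{1+b}(1+|x|^2)$. Lemma 5 gives $\log v_m\le Cm\log m$ for large $m$. Enlarging $A$ to cover the finitely many remaining $m$ completes the proof. ∎

**Remark 2** The supermartingale expresses the improvement produced by the adaptation. A refit need not bring the parameters closer to those of $\Pi$. But, up to a loss of bounded total size in expectation, it either keeps the mass already found or exchanges it for at least twice as much.

## 5 Convergence of the chain

We use forward coupling in the following form. Drive two independent chains by the same $(Y^t,U^t)$. If both current states have weight at most $u$, both chains accept the next $u$-high proposal, and they coincide from then on. If $\Pi(w\le u)\ge1/2$, such a proposal occurs with probability at least $1/(2u)$ at each iteration.

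**Lemma 6** *Let $\bar X^s$ be a stationary independent chain with $\Pi(w\le u)\ge1/2$. Let $\int h\,d\Pi=0$ and $\theta>0$. Then $h=g+f$, where $|g|\le2\theta$,*

$$\int|f|\,d\Pi\le2\int_{\{w>u\}\cup\{|h|>\theta\}}|h|\,d\Pi,\qquad \mathbb E\Big(\frac1t\sum_{s=1}^tg(\bar X^s)\Big)^2\le\frac{32\theta^2u}t .$$

**Proof:** Let $B=\{w\le u\}$. Obtain $g$ from $h1_{B\cap\{|h|\le\theta\}}$ by subtracting the multiple of $1_B$ that makes its mean zero. The first two bounds follow at once. By coupling, the function $x\mapsto\mathbb E(g(\bar X^s)\mid\bar X^0=x)$ varies by at most $4\theta(1-1/(2u))^s$ on $B$. Since $g$ has mean zero and vanishes outside $B$, its autocovariance at lag $s$ is at most $8\theta^2(1-1/(2u))^s$. Summing gives the last bound. ∎

**Proof of Theorem 1:** Put

$$u_m=\exp(m^{1+3\varepsilon/4}),\qquad N_m=\lceil u_m^2\rceil,\qquad H_m=\{x:|x|^2\le m^{\varepsilon/8},\ \pi(x)\le e^m\}.$$

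By (2), every fixed power of $u_{m+1}$ is $o(K_m)$. Clearly $\Pi(H_m)\to1$. By Theorem 2, almost surely,

$$w_{m-1}\le u_m\ \text{ on }H_m\quad\text{for all large }m. \tag{12}$$

Give sequence $m$ a *companion*. This is a chain started at time $L_{m-1}$ from an independent draw from $\Pi$, and driven by the same $(Y^t,U^t)$. Given the earlier history, the companion is stationary.

*Step 1: the inherited state.* We claim that

$$\Pr\big(w_{m-1}(X^{L_{m-1}})>K_m/m\big)\to0. \tag{13}$$

The chain moves infinitely often, since a sequence without moves leaves the proposal unchanged. Let $j<m$ be the last sequence before $m$ that contains a move. Then $j\to\infty$ almost surely as $m\to\infty$. Fix a large $j_0$. Work on the event that $j\ge j_0$ and that (12) and the conclusions of Lemma 5 hold from $j_0$ onwards.

Put $x=X^{L_j}=X^{L_{m-1}}$. We have $p_{m-1}=p_j$, and $w_{j-1}(x)\le j^2K_j$ by Lemma 5(i). If sequence $j$ is not admissible, then $w_j(x)=w_{j-1}(x)\le K_m/m$. If it is admissible, Lemma 5(ii) gives $w_j(x)\le j^{C}K_je^{D_j(x)/2}$. By (2), for large $m$ this exceeds $K_m/m$ only if $D_j(x)>(m-j)m^\varepsilon/2$.

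Apply Lemma 4 to each possible $j$, with $r=\min(j^2,(m-j)m^\varepsilon/6)$. The total probability is at most

$$C\sum_{j=j_0}^{m-1}\ell_j^6\Big(\frac1{j^2}+\frac1{(m-j)m^\varepsilon}\Big).$$

Letting first $m$ and then $j_0$ tend to infinity proves (13).

*Step 2: coupling and admissibility.* By (12), (13) and coupling at the level $K_m/m$, the chain meets its companion within $K_m/\sqrt m$ iterations with probability tending to 1. Hence the laws of $X^{L_m-N_m}$ and $X^{L_m}$ converge to $\Pi$ in total variation. Also, the fraction of sequence $m$ spent at weights at most $u_m$ tends to 1 in probability.

Since $K_me^{-N_m/(2u_m)}\to0$, with probability tending to 1 every $N_m$ consecutive iterations of the sequence contain a $u_m$-high proposal. The runs at weights at most $u_m$ then have length at most $N_m$. So, with probability tending to 1, the $n$ longest runs cover less than $(1-\gamma)K_m$ iterations and there are at least $K_m/(2N_m)$ runs. Such a sequence is admissible.

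We now know that $X^{L_{m-1}}\in H_m$ with probability tending to 1. Coupling at the level $u_m$ therefore gives

$$\Pr(\text{sequence $m$ meets its companion within $N_m$ iterations})\to1. \tag{14}$$

*Step 3: total variation.* By (14), only the times $L_m<t\le L_m+N_{m+1}$ remain to be treated. Here we must allow for the dependence between $X^{L_m}$ and $p_m$.

Let $\tilde p$ be the normal density fitted to sequence $m$ without its last $N_m$ states, or $p_0$ if that fit is singular. With probability tending to 1, $X^{L_m-N_m}\in H_m$. Couple with a fresh stationary chain from that time. This shows that the conditional law of $X^{L_m}$, given the history up to $L_m-N_m$, converges to $\Pi$ in total variation, in probability. That history determines $\tilde p$. If $\tilde p$ were used from time $L_m$ onwards, all later states would therefore have laws within $o(1)$ of $\Pi$.

Put $R=\exp(C_1(m+1)\log(m+1))$. With probability tending to 1, sequence $m$ is admissible and the states up to $L_{m+1}$ lie in the ball $|x|\le R$. The parameters of $\tilde p$ and $p_m$ then differ by at most $CR^2N_m/K_m$. With the bound on $\Sigma_m^{-1}$ in Theorem 2, it follows that, with probability tending to 1,

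$$\int|\tilde p-p_m|\le K_m^{-1/2},\qquad \sup_{|x|\le R}|\log(\tilde p(x)/p_m(x))|\le K_m^{-1/2}.$$

Under a proposal $p$, the moves from $x$ have density $\min\{p(y),\pi(y)p(x)/\pi(x)\}$. For $|x|\le R$, the move densities under $\tilde p$ and $p_m$ thus differ by at most $3K_m^{-1/2}$ in $L^1$. The two continuations can be coupled to agree for $N_{m+1}$ iterations, except with probability $3N_{m+1}K_m^{-1/2}+o(1)=o(1)$. This proves (i).

*Step 4: convergence in probability.* Let $h$ be bounded, with mean zero under $\Pi$, and let $L_m<t\le L_{m+1}$. The first $L_{m-1}=o(t)$ terms of the sum in (ii) are negligible. By (14), the later states may be replaced by their companions, at a cost $o(t)$ with probability tending to 1. Lemma 6 and (12) now give (ii).

For (iii), take for $h$ the centred coordinates of $x$ and $xx^T$. The first $N_m$ terms of sequence $m$ contribute $o(K_m)$ by Lemma 5(iii). The same holds in probability for the companion, by stationarity. By (14) and Lemma 6 with $\theta=m$, the sample moments of sequence $m$ converge in probability to those of $\Pi$. The sequence is admissible with probability tending to 1, so (iii) follows.

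*Step 5: almost sure convergence.* Put $H_m'=\{x:|x|^2\le m,\ \pi(x)\le e^m\}$. The assumption in (iv) implies that

$$\delta_m=\int_{(H_m')^c}(1+|x|^2)\,d\Pi$$

is summable. Let $\mathcal N$ be a closed ball about $\phi_*$, so small that all its covariance matrices are positive definite. Define

$$\Gamma_m=\{\phi_m\in\mathcal N,\ X^{L_m}\in H_{m+1}'\}.$$

By (i) and (iii), $\Pr(\Gamma_m)\to1$. For all $m$ beyond a deterministic index, $\Gamma_{m-1}$ implies that $w_{m-1}\le u_m$ on $H_m'$. Given a history in $\Gamma_{m-1}$, the following therefore hold except with probability $O(\delta_m+m^{-2})$:

- the chain meets its companion within $N_m$ iterations;
- all proposals in sequence $m$ have norm at most $m^C$;
- $X^{L_m}\in H_{m+1}'$;
- the sample mean and covariance of the sequence lie in $\mathcal N$.

The last assertion follows from the first two, Lemma 6 with $\theta$ a suitable multiple of $m$, and the inequalities of Markov and Chebyshev. Together they imply $\Gamma_m$, whether or not the sequence is admissible. Hence $\Pr(\bigcap_{j\ge m}\Gamma_j)\to1$. Since $\mathcal N$ can be arbitrarily small, $\phi_m\to\phi_*$ almost surely.

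Finally, let $h$ be bounded with mean zero, and let $\eta>0$. On $\Gamma_{m-1}$, write $h=g+f$ for the companion of sequence $m$, with $\theta=\sup|h|$. By the maximal ergodic inequality, all partial averages of $|f|$ are at most $\eta$, except with probability $O(\delta_m)$. Apply Chebyshev's inequality to the averages of $g$ at the square lengths $i^2\ge K_{m-1}^{1/2}$. They are all at most $\eta$ in absolute value, except with probability $O(u_mK_{m-1}^{-1/4})$.

These probabilities are summable. Interpolate between squares and use the coupling. Almost surely, for all large $m$ and all $s\le K_m$, the sum of $h$ over the first $s$ states of sequence $m$ is then bounded in absolute value by $3\eta s+O(K_{m-1}^{1/2}+N_m)$. Summing over sequences and letting $\eta\to0$ completes the proof of (iv). ∎

**Remark 3** Gåsemyr ends the burn in when two consecutive parameter vectors are closer than a given tolerance. If $\Pi$ has finite second moments, Theorem 1 shows that this happens in finite time almost surely, even if only admissible sequences may trigger it. The theorem also shows that the adaptation need not be stopped at all.

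**Remark 4** Theorem 1 gives no rate of convergence. No rate can hold uniformly over all targets, since a mode may lie arbitrarily far away. The proof uses the growth condition (1) and both parts of the admissibility test. We do not know whether the theorem holds for geometric sequence lengths, or with a test of nonsingularity alone, or when the proposal is refitted after every iteration.

## Appendix A Proof of Lemma 5

Since $\alpha(c)\le1/c$, part (i) follows from the Borel-Cantelli lemma. Given the earlier history, each of the following statements about sequence $m$ fails with probability $O(1/K_m)$. Almost surely, they therefore hold for all large $m$.

(a) Every proposal satisfies $D_{m-1}(Y^t)\le C\log K_m$. This is the normal tail bound.

(b) Any $d+1$ proposals span a simplex of volume at least $K_m^{-C}v_{m-1}$. For a given choice of proposals, the volume divided by $v_{m-1}$ is a constant times a product of $d$ independent chi variables. Each of these is less than $K_m^{-d-2}$ with probability at most $CK_m^{-d-2}$, and there are at most $K_m^{d+1}$ choices.

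(c) $w_{m-1}(X^{L_m})\ge K_m^{-2}\,w_{m-1}(X^{L_{m-1}})$. Let $c$ be the initial weight, so that the first move is $c$-high. By Lemma 1(ii), the failure probability is at most $K_m\Pi(w_{m-1}<cK_m^{-2})/c\le1/K_m$.

For an admissible sequence, $\det\Sigma_m=\det(G_{K_m}/K_m)$. Keeping only $d+1$ accepted proposals in this matrix and using (b) gives $v_m\ge K_m^{-C}v_{m-1}$. For other sequences this is trivial. Statements (a) and (c) give $\pi(X^{L_m})\ge K_m^{-C}\pi(X^{L_{m-1}})$. Multiplying these inequalities over $m$ and using (2), we find that almost surely, for all large $m$,

$$\pi(X^{L_{m-1}})\,v_{m-1}\ge\exp(-m^{C}).$$

If sequence $m$ contains a move, its initial weight is at most $m^2K_m$ by (i). The last display then implies $D_{m-1}(X^{L_{m-1}})\le m^C$. Together with (a), this shows that $D_{m-1}\le m^C$ at every state of an admissible sequence. Hence

$$\Sigma_m\le\frac1{K_m}\sum_{t=L_{m-1}+1}^{L_m}(X^t-\mu_{m-1})(X^t-\mu_{m-1})^T\le m^C\,\Sigma_{m-1},$$

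which proves (ii).

For (iii), let $R_m$ be the largest of $1$, $|\mu_0|$, $\|\Sigma_0\|^{1/2}$ and the $|X^t|$ with $t\le L_m$. Then $|\mu_m|\le R_m$ and $\|\Sigma_m\|\le R_m^2$. By (a) and (2), $R_m\le m^CR_{m-1}$ for all large $m$, and (iii) follows. ∎
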